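# Sharp Limits on Lossless Mixing of Accurate and Robust Classifiers under Gaussian Isoperimetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive smoothing mixes an accurate classifier with a robust one. Its certificates pay for accuracy with a smaller robust radius, and its cost-free gate is defined using the true label. We determine how much accuracy can be recovered, in the worst case, when no robustness is given up. We assume that each class is a mixture of measures satisfying the Gaussian isoperimetric inequality at unit scale, and that on each component the robust model predicts any one wrong class with probability at most $q$. For $\ell_2$ attacks of radius $\epsilon$, a label-free gate keeps all of the robust accuracy. Its clean error exceeds that of the accurate model by at most a factor $\Lambda$ times the robust error, where, for fixed $\epsilon$ and $q\to0$,
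$$\Lambda=\exp\Big(-(\sqrt2-1+o(1))\,\epsilon\sqrt{2\log(1/q)}\Big).$$
We prove a matching lower bound for all classifiers. The two bounds determine $\Lambda$ within an absolute constant for all $q$ and $\epsilon$, and within a factor below two as $q\to0$ with $\epsilon$ fixed. For $\ell_p$ attacks with $2\le p<\infty$, the sharp constant in the exponent is $2^{1-1/p}-1$. For $p<2$ and for $p=\infty$, no factor below one can be guaranteed. For Lipschitz base models, we also give gates that need one forward pass and preserve the base model's margin certificates.

## 1. Introduction

Robust classifiers are usually less accurate on clean data than standard ones. Bai, Anderson, Kim and Sojoudi [2] address this by mixing the output probabilities of an accurate model $g$ and a robust model $h$, with a weight $\alpha$ that may depend on the input. They observe large gains in clean accuracy for small losses in robustness, with larger gains on CIFAR-100 than on CIFAR-10.

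Their theory offers two guarantees. A constant weight $\alpha<1$ is certified at a strictly smaller radius than $h$ alone. An input-dependent weight can avoid any loss, but that result assumes separated classes and builds the gate from the true label. Neither says how much clean accuracy a label-free gate can gain while keeping all the robustness of $h$.

We answer this question for isoperimetric data. The gate we study trusts $h$ only at inputs that lie in the attack ball of some point where $h$ is robust. This rule loses no robustness, but it is not evident that it gains anything. The gain comes from sphere packing. Euclidean attack balls with different labels are disjoint, and they remain nearly disjoint when enlarged by a factor just below $\sqrt2$. Under isoperimetry, this enlargement greatly increases the measure of any small set. Errors that are spread over many classes must therefore fall mostly between the balls, where $g$ can correct them for free.

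To state the results, let $h$ predict each wrong class with probability at most $q$ on each data component, and put $M=\Phi^{-1}(1-q)\sim\sqrt{2\log(1/q)}$. We ask for a classifier whose robust error at a radius $\rho\le\epsilon$ is at most that of $h$ at radius $\epsilon$. Its clean error may exceed that of $g$ by $\Lambda$ times the robust error of $h$. For fixed radii and $q\to0$, the best factor that can be guaranteed is $\Lambda=e^{-(\kappa+o(1))M}$, with $\kappa$ as follows.

| Attack | Best classifier | Gate based on distance to the decision boundary |
|---|---|---|
| $\ell_p$, $1\le p<2$ | $0$ | $0$ |
| $\ell_p$, $2\le p<\infty$ | $2^{1-1/p}\epsilon-\rho$ | $2^{1-1/p}(\epsilon-\rho)$ |
| $\ell_\infty$ | $2(\epsilon-\rho)$ | $2(\epsilon-\rho)$ |

The last column is an idealized form of the margin principle in [2]. It is optimal for $\ell_\infty$. For $2\le p<\infty$ it misses the term $(2^{1-1/p}-1)\rho$, which is the only term left when no radius is given up.

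The rest of the paper proceeds in three steps.

- Section 3 bounds the clean error of the gate, with no regularity assumption on $g$ or $h$.
- Section 4 constructs distributions on which no classifier does better, even one that knows the distribution. For $\ell_2$ attacks and $\rho=\epsilon$, the bounds agree within a factor of 66 for all parameters, and within $e/\sqrt2+o(1)<2$ as $q\to0$ with $\epsilon$ fixed.
- Section 5 gives gates computed from a single output of a Lipschitz model. One of them works under the hypothesis of [2, Theorem 3.5], for $p\ge2$, and removes that theorem's loss of radius at any chosen attack budget.

These are worst-case results, with radii measured in units of the isoperimetric scale. The factors are small only when $\epsilon M$ is large, and we do not claim that they predict benchmark accuracies.

## 2. Background and Related Works

### 2.1. Notations

We write $B_p$ for the closed unit $\ell_p$ ball and $d_p(z,S)$ for the $\ell_p$ distance from $z$ to $S$, with $d_p(z,\emptyset)=\infty$. The standard Gaussian measure is $\gamma$, its one-dimensional distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. For $q\in(0,1)$, the number $M$ is defined by $\bar\Phi(M)=q$. We put $b=2^{1-1/p}$, so $b=2$ when $p=\infty$.

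A classifier is a Borel map from $\mathbb R^d$ to a finite label set. For a random input-label pair $(X,Y)$, its error at radius $r$ is
$$R_r(f)=\mathbb P\big[\exists\,\delta\in rB_p:\ f(X+\delta)\ne Y\big],$$
evaluated in the completed measure. Thus $R_0$ is the clean error.

The symbols $g$ and $h$ denote the predicted labels of the base models. A *gate* is a Borel function $\alpha:\mathbb R^d\to\{0,1\}$. Its mixed classifier equals $h$ where $\alpha=1$ and $g$ elsewhere. This is adaptive smoothing with a weight that takes only its extreme values.

### 2.2. Mixed Classifiers

Lemma 3.2 of [2] shows that a constant weight $\alpha\ge\frac12$ preserves robustness wherever $h$ is robust with probability margin $(1-\alpha)/\alpha$; see also [3]. If the class probabilities are $L$-Lipschitz, the resulting certificate is smaller than that of $h$ by $(1-\alpha)/(2\alpha L)$. MixedNUTS [4] improves the empirical trade-off by transforming the logits, and justifies a surrogate problem for choosing the transformation.

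The compositional architectures in [14, 16] use learned or entropy-based selectors, and certify the selector together with the robust model. Cascades that switch according to whether the current input is certified can be unsound [13]. Recent work also quantifies the trade-off in nonparametric binary classification [15, 21]. We know of no earlier guarantee that a label-free gate reduces clean error while keeping all the robustness of an arbitrary base model.

Our gate is the classical morphological opening of the decision regions. Openings, and the fact that they preserve robust predictions, appear in the theory of adversarial Bayes classifiers [1, 8]. Our contribution is the sharp bound on the clean error that remains.

### 2.3. Isoperimetry and Packing

We call a probability measure $P$ on $\mathbb R^d$ *isoperimetric* if, for all Borel $A$ and $t\ge0$,
$$P\{z:d_2(z,A)\le t\}\ \ge\ \Phi\big(\Phi^{-1}(P(A))+t\big).$$
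The measure $\gamma$ is isoperimetric [6, 17], and the property passes to images under 1-Lipschitz maps. By Caffarelli's contraction theorem [9], $\gamma$ conditioned on a convex set with nonempty interior is such an image.

Fawzi, Fawzi and Fawzi [12] used isoperimetry to show that, with $c$ equiprobable decision regions, the mass at distance more than $\eta$ from the other regions is at most roughly $e^{-\eta\sqrt{2\log c}}$. Their expansion argument is the basis of Lemma 3.5 below. On its own, it gives no gain at $\eta=0$. We combine it with Blichfeldt's packing inequality [5] and with an $\ell_p$ counterpart proved in Appendix A.

## 3. Using the Opening of the Robust Classifier as the Gate

Fix $\epsilon>0$ and $0<\rho\le\epsilon$.

**Definition 3.1.** The *core* and the *trusted region* of class $k$ are
$$S_k=\{x: h\equiv k\text{ on }x+\epsilon B_p\},\qquad H_k=\{z:h(z)=k,\ d_p(z,S_k)\le\rho\}.$$
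The *opening gate* is the indicator function of $\bigcup_kH_k$.

This gate depends on $h$ but not on $g$, the labels or the data distribution. Each $H_k$ is Borel. Distinct cores are at $\ell_p$ distance at least $2\epsilon$, since otherwise some midpoint would receive two labels.

For any gate, define the *override error* $O=\mathbb P[\alpha(X)=1,\ h(X)\ne Y]$.

**Lemma 3.2.** *For any gate, the mixed classifier $f$ satisfies $R_0(f)\le R_0(g)+O$, and $O\le R_\epsilon(h)$. For the opening gate, $f\equiv y$ on $x+\rho B_p$ whenever $x\in S_y$. Hence $R_\rho(f)\le R_\epsilon(h)$.*

*Proof.* An error of $f$ is either an error of $g$, or an error of $h$ at which $\alpha=1$. Also $O\le R_0(h)\le R_\epsilon(h)$. If $x\in S_y$, then $x+\rho B_p\subseteq H_y$. ∎

It remains to bound $O$. We use a mixture model of the kind considered in [7].

**Assumption 3.3.** There is a latent variable $J$ such that $Y$ is a function of $J$ and each conditional law $P_J$ of $X$ given $J$ is isoperimetric.

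We call the laws $P_J$ the *components*. After rescaling, the assumption covers Gaussian mixtures with bounded covariances and Lipschitz generative models. It also covers any distribution with independent isotropic Gaussian noise added. The classes need not be separated.

**Definition 3.4.** On a component with label $y$, a class $k\ne y$ is *light* if $P_J(h=k)\le q$, and *heavy* otherwise. Put
$$E_q(h)=\mathbb E\sum_{k\text{ heavy}}P_J(h=k).$$
The classifier $h$ is *$q$-diffuse* if $E_q(h)=0$.

When $J=Y$, being $q$-diffuse means that the off-diagonal entries of the row-normalized confusion matrix are at most $q$. The total error of such a classifier can still be large.

**Lemma 3.5.** *Fix a component $P$ with label $y$, and any Borel sets $H_k\subseteq\{h=k\}$. Let $N_t(z)$ be the number of $k\ne y$ with $d_2(z,H_k)\le t$. For every $t\ge0$,*
$$\frac{\bar\Phi(M-t)}{q}\sum_{k\text{ light}}P(H_k)\ \le\ \int N_t\,dP. \tag{3.1}$$

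*Proof.* Let $0<u=P(H_k)\le q$. Since $\Phi$ is log-concave, $\Phi(a+t)/\Phi(a)$ is nonincreasing in $a$. Therefore
$$P\{d_2(\cdot,H_k)\le t\}\ge\Phi(\Phi^{-1}(u)+t)\ge\frac uq\,\bar\Phi(M-t).$$
Sum over the light classes. ∎

### 3.1. Euclidean Attacks

Packing bounds the right side of (3.1). We include the short proof of the classical inequality that we need.

**Lemma 3.6** (Blichfeldt [5])**.** *If $x_1,\dots,x_n$ have pairwise Euclidean distances at least $2\epsilon$, then for every $z$,*
$$\sum_k\Big(1-\frac{\|x_k-z\|_2^2}{2\epsilon^2}\Big)_+\le1.$$

*Proof.* Discard the zero terms, and suppose that $n\ge1$ terms remain. Then
$$2\epsilon^2n(n-1)\le\sum_{j<k}\|x_j-x_k\|_2^2\le n\sum_k\|x_k-z\|_2^2.$$
Divide by $2\epsilon^2n$ and rearrange. ∎

With $\kappa=(\sqrt2-1)\epsilon$, define
$$\lambda(q,\epsilon)=\frac{q\,\epsilon^2}{\int_0^\kappa(\epsilon+t)\,\bar\Phi(M-t)\,dt}.$$
For fixed $\epsilon$ and $q\to0$, the Gaussian tail estimate $\bar\Phi(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ gives
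$$\lambda(q,\epsilon)\sim\frac{\epsilon M}{\sqrt2}\cdot\frac{q}{\bar\Phi(M-\kappa)}\sim\frac{\epsilon M}{\sqrt2}\,e^{-\kappa M+\kappa^2/2}. \tag{3.2}$$

**Theorem 3.7.** *Suppose that Assumption 3.3 holds, $p=2$ and $\rho=\epsilon$. For all $g$, $h$ and $q\in(0,1)$, the opening gate has $O\le E_q(h)+\lambda(q,\epsilon)R_\epsilon(h)$. Its mixed classifier therefore satisfies*
$$R_\epsilon(f)\le R_\epsilon(h),\qquad R_0(f)\le R_0(g)+E_q(h)+\lambda(q,\epsilon)\,R_\epsilon(h).$$

*Proof.* Fix a component $P$ with label $y$. We have $d_2(z,S_k)\le\epsilon+d_2(z,H_k)$ and $\epsilon+\kappa=\sqrt2\,\epsilon$. Hence
$$\int_0^\kappa N_t(z)\frac{\epsilon+t}{\epsilon^2}\,dt=\sum_{k\ne y}\Big(1-\frac{(\epsilon+d_2(z,H_k))^2}{2\epsilon^2}\Big)_+\le\sum_{k\ne y}\Big(1-\frac{d_2(z,S_k)^2}{2\epsilon^2}\Big)_+.$$
By Lemma 3.6, applied to the nearest points in the closures of the cores, the last sum is at most one. It vanishes when $z\in S_y$, because every other core is then at distance at least $2\epsilon$.

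Integrating (3.1) against $(\epsilon+t)\epsilon^{-2}\,dt$ on $[0,\kappa]$ now gives
$$\sum_{k\text{ light}}P(H_k)\le\lambda(q,\epsilon)\,\big(1-P(S_y)\big).$$
For a heavy class, use $P(H_k)\le P(h=k)$. Average over the components and apply Lemma 3.2. ∎

In particular, the light part of the error of $h$ can be almost entirely removed when $q$ is small, with no loss of robustness.

### 3.2. General $\ell_p$ Attacks

For $2\le p\le\infty$ and $0\le\rho\le\epsilon$, define
$$\kappa_p(\epsilon,\rho)=\begin{cases}b\epsilon-\rho,&p<\infty,\\ 2(\epsilon-\rho),&p=\infty.\end{cases}$$
Attacks use the $\ell_p$ norm, while isoperimetry uses the $\ell_2$ norm. The packing statement that we need therefore involves both. Its proof is in Appendix A.

**Lemma 3.8.** *Let $2\le p\le\infty$, $0\le\rho\le\epsilon$ and $0\le t<\kappa_p(\epsilon,\rho)$. There is a number $K=K(p,\epsilon,\rho,t)$, independent of the dimension, such that any subset of $\rho B_p+tB_2$ with pairwise $\ell_p$ distances at least $2\epsilon$ has at most $K$ points.*

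**Theorem 3.9.** *Suppose that Assumption 3.3 holds, $2\le p\le\infty$ and $0\le t<\kappa_p(\epsilon,\rho)$. Then the opening gate satisfies*
$$O\le E_q(h)+\frac{Kq}{\bar\Phi(M-t)}\,R_\epsilon(h).$$

*Proof.* If $d_2(z,H_k)\le t$, then some $x_k$ in the closure of $S_k$ satisfies $x_k-z\in\rho B_p+tB_2$. Lemma 3.8 gives $N_t(z)\le K$.

Also $\|x_k-z\|_p\le\rho+t<2\epsilon$, since $\|\cdot\|_p\le\|\cdot\|_2$. Thus $N_t=0$ on $S_y$, and $\int N_t\,dP\le K(1-P(S_y))$. Apply (3.1), add the heavy classes and average. ∎

**Example 3.10.** Let $Y$ be uniform on $c$ classes, and fix $a\in\mathbb R$, $\eta>0$ and $2\le p<\infty$. Put
$$X=\big((\sqrt{2\log c}+a)\,e_Y+Z,\ \eta Y/c\big),\qquad Z\sim\mathcal N(0,I_c).$$
Let $g$ read the label from the last coordinate, which is a non-robust feature when $\eta\le\epsilon$. Let $h$ select the largest of the first $c$ coordinates.

The maximum of $c-1$ standard Gaussians is $\sqrt{2\log c}+o(1)$ in probability. Hence $R_0(h)\to\Phi(-a)$ and $R_\epsilon(h)\to\Phi(b\epsilon-a)$ as $c\to\infty$. By symmetry, $h$ is $1/(c-1)$-diffuse. The opening gate with $\rho=\epsilon$ therefore keeps the robust accuracy of $h$ and drives the clean error to zero.

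## 4. The Limits of Any Classifier

We now compare the opening gate with all classifiers, whether or not they are mixtures.

**Definition 4.1.** The *residual factor* $\Lambda_p(q;\epsilon,\rho)$ is the infimum of all $\Lambda\ge0$ with the following property. For every dimension, label set and distribution satisfying Assumption 3.3, every $g$, and every $q$-diffuse $h$, some classifier $f$ satisfies
$$R_\rho(f)\le R_\epsilon(h),\qquad R_0(f)\le R_0(g)+\Lambda\,R_\epsilon(h).$$

Here $f$ may depend on the distribution. Taking $f=h$ shows that the residual factor is at most one.

**Theorem 4.2.** *Let $0<\rho\le\epsilon$.*

*(a) For all $q\in(0,1)$ and $\epsilon>0$,*
$$\tfrac1{66}\min\{1,\lambda(q,\epsilon)\}\ \le\ \Lambda_2(q;\epsilon,\epsilon)\ \le\ \min\{1,\lambda(q,\epsilon)\}.$$
*For fixed $\epsilon$ and $q\to0$, moreover, $\Lambda_2(q;\epsilon,\epsilon)\ge(\sqrt2/e-o(1))\,\lambda(q,\epsilon)$.*

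*(b) For fixed $2\le p\le\infty$, $\epsilon$ and $\rho$, as $q\to0$,*
$$\Lambda_p(q;\epsilon,\rho)=\exp\big(-(\kappa_p(\epsilon,\rho)+o(1))\,M\big).$$

*(c) If $1\le p<2$, or if $p=\infty$ and $\rho=\epsilon$, then $\Lambda_p(q;\epsilon,\rho)=1$ for every $q\in(0,1)$.*

*The opening gate attains all the upper bounds.*

The upper bounds follow from Lemma 3.2 and Theorems 3.7 and 3.9, because $\log(q/\bar\Phi(M-t))=-tM+O(1)$ for fixed $t$. The next two subsections prove the lower bounds.

### 4.1. From Packings to Hard Distributions

As in Tsipras et al. [18], we use an attack that makes one class look like another. Projections onto convex sets let us do this while keeping every class isoperimetric.

**Lemma 4.3.** *Let $S_1,\dots,S_n\subseteq\mathbb R^d$ be nonempty closed convex sets with pairwise $\ell_p$ distances at least $2\epsilon$ and with $\gamma(S_k+\epsilon B_p)<q$. Suppose that the Euclidean projection onto each $S_k$ is also an $\ell_p$ nearest-point map. Put*
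$$V=\sum_k\gamma(S_k+\rho B_p).$$
*For any $0<V'<V$ and $\omega\in(0,1)$, there are a distribution satisfying Assumption 3.3, a classifier $g$ with $R_0(g)=0$, and a $q$-diffuse $h$ with $R_\epsilon(h)\le\omega$, such that every classifier $f$ satisfies*
$$R_0(f)\ge\omega V'\Big(1-\frac{R_\rho(f)}{1-\omega}\Big). \tag{4.1}$$
*Consequently, $\Lambda_p(q;\epsilon,\rho)\ge V$.*

*Proof.* For $0<\eta<\rho$, put $S_k'=(1+\eta)S_k$ and $Q_k=S_k'+(\rho-\eta)B_p$. The sets $S_k'+\epsilon B_p$ are disjoint. As $\eta\to0$, we have $d_p(\cdot,S_k')\to d_p(\cdot,S_k)$ pointwise, and boundaries of convex sets are $\gamma$-null. We can therefore fix $\eta$ so that
$$\gamma(S_k'+\epsilon B_p)<q\ \text{ for all }k,\qquad V_\eta:=\sum_k\gamma(Q_k)\ge V'.$$
Let $\Pi_k$ be the Euclidean projection onto $S_k'$. Define $n+1$ classes in $\mathbb R^{d+1}$ as follows.

- Class $0$ has probability $\omega$, and $X=(Z,0)$ with $Z\sim\gamma$.
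- Class $k\ge1$ has probability $(1-\omega)\gamma(Q_k)/V_\eta$, and $X=(\Pi_kZ_k,\ \eta k/n)$ with $Z_k\sim\gamma(\cdot\mid Q_k)$.

Each class is isoperimetric, because $Q_k$ is convex with nonempty interior and $\Pi_k$ is 1-Lipschitz.

Let $g$ read the label from the last coordinate. Let $h(z,u)=k$ for $z\in S_k'+\epsilon B_p$, and let $h=0$ elsewhere. Then $h$ is $\epsilon$-robust on every class $k\ge1$. It is $q$-diffuse, and $R_\epsilon(h)\le\omega$.

Given $f$, let $A_k=\{z\in Q_k:f(z,0)=k\}$. These sets are disjoint, and $f$ errs on them for class $0$. Thus
$$R_0(f)\ge\omega\sum_k\gamma(A_k).$$
A class-$k$ input lies within $\ell_p$ distance $(\rho-\eta)+\eta$ of $(Z_k,0)$. It is therefore not robustly classified when $Z_k\notin A_k$, and
$$R_\rho(f)\ge(1-\omega)\Big(1-V_\eta^{-1}\sum_k\gamma(A_k)\Big).$$
Combining the two inequalities proves (4.1).

If $R_\rho(f)\le R_\epsilon(h)\le\omega$, then (4.1) gives $R_0(f)\ge V'\frac{1-2\omega}{1-\omega}R_\epsilon(h)$ for $\omega<\frac12$. Let $\omega\to0$ and $V'\to V$. ∎

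The obstruction does not depend on preserving robustness exactly. By (4.1), allowing $R_\rho(f)$ to be as large as $\frac12$ weakens the lower bound by only a factor of two as $\omega\to0$.

### 4.2. Proof of the Lower Bounds

Most of our packings consist of the boxes
$$S_k=\{z\in\mathbb R^n:\ z_k\ge\tau+b\epsilon,\ \ z_i\le\tau\text{ for all }i\ne k\},\qquad k=1,\dots,n. \tag{4.2}$$
Points in different boxes differ by at least $b\epsilon$ in two coordinates, so their $\ell_p$ distance is at least $2\epsilon$. Projection onto a box clips each coordinate, and is a nearest-point map in every $\ell_p$ norm. For $p=2$,
$$d_2(z,S_1)^2=(\tau+\sqrt2\,\epsilon-z_1)_+^2+W,\qquad W=\sum_{i\ge2}(z_i-\tau)_+^2. \tag{4.3}$$
Under $\gamma$, the variable $W$ is independent of $z_1$.

**Part (b).** Choose $\tau=M-(b-1)\epsilon$. For $n\ge2$,
$$\gamma(S_k+\epsilon B_p)\le q\,\Phi(\tau+\epsilon)^{n-1}<q. \tag{4.4}$$
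Let $\tau'=\tau$ if $p<\infty$, and let $\tau'=\tau+\rho$ if $p=\infty$. In both cases,
$$S_k+\rho B_p\supseteq\{z:\ z_k\ge\tau'+\kappa_p,\ \ z_i\le\tau'\text{ for all }i\ne k\}.$$
Take $n=\lceil1/\bar\Phi(\tau')\rceil$. For small $q$ we have $\tau'\ge0$, and $(1-u)^{1/u}\ge\frac14$ for $0<u\le\frac12$. Hence
$$V\ge\frac{\bar\Phi(\tau'+\kappa_p)}{4\,\bar\Phi(\tau')}=e^{-(\kappa_p+o(1))M}.$$

**Part (a), asymptotic constant.** Take $\tau=M-\kappa$ and $n=\lceil\epsilon M/\bar\Phi(\tau)\rceil$. For small $q$, we have $\tau>0$ and (4.4) holds. The inequality $\bar\Phi(\tau+s)\le e^{-\tau s}\bar\Phi(\tau)$ for $s\ge0$ gives
$$\mathbb EW\le\frac{2\epsilon M}{\tau^2},\qquad\operatorname{Var}W\le\frac{24\,\epsilon M}{\tau^4}.$$
By Chebyshev's inequality, with probability $1-O(M^{-1/2})$,
$$W\le w:=\frac{2\epsilon M}{\tau^2}+M^{-5/4}=\frac{2\epsilon+o(1)}{M}.$$
On this event, (4.3) gives $d_2(z,S_1)\le\epsilon$ whenever
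$$z_1\ge M+\epsilon-\sqrt{\epsilon^2-w}=M+\frac{1+o(1)}{M}.$$
The latter event has probability $(e^{-1}+o(1))q$. Therefore
$$V\ge(e^{-1}-o(1))\,\frac{\epsilon Mq}{\bar\Phi(M-\kappa)},$$
and the claim follows from (3.2).

**Part (a), all parameters.** Define
$$G(x)=\int_x^\infty\bar\Phi(u)\,du,\qquad m=M-\kappa,\qquad s=s(\epsilon)=\frac{G(m)}{\bar\Phi(m)}.$$
The function $G$ is log-concave, as the tail integral of a log-concave function, and $(\log G)'(m)=-1/s$. Thus
$$G(x)\le G(m)\,e^{-(x-m)/s}\quad\text{for all }x. \tag{4.5}$$

*Case 1: $s\le\epsilon$.* In (4.2), take $\tau=m-s$ and $n=1+\lfloor\epsilon/(4eG(m))\rfloor$. By (4.5),
$$\mathbb EW=2(n-1)\int_\tau^\infty G(x)\,dx\le2e(n-1)\,s\,G(m)\le\frac{\epsilon s}2.$$
So $W\le\epsilon s$ with probability at least $\frac12$. If also $z_1\ge M$, then (4.3) gives
$$d_2(z,S_1)^2\le(\epsilon-s)^2+\epsilon s\le\epsilon^2.$$
Hence $\gamma(S_k+\epsilon B_2)\ge q/2$.

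Now raise the lower threshold on $z_k$ in each box. By (4.3), the measure of $S_k+\epsilon B_2$ decreases continuously to zero, so we can make it equal to $q/2$. The boxes remain separated, and
$$V=\frac{nq}2\ge\frac{\epsilon q}{8e\,G(m)}. \tag{4.6}$$
On the other hand, (4.5) gives $G(M)\le e^{1-\sqrt2}G(m)<\frac23G(m)$. Therefore
$$\lambda(q,\epsilon)\le\frac{\epsilon q}{G(m)-G(M)}\le\frac{3\epsilon q}{G(m)}.$$
It follows that $V\ge\lambda/(24e)\ge\lambda/66$.

*Case 2: $s>\epsilon$.* As $r\to\infty$, we have $s(r)/r\to\sqrt2-1<1$. By continuity, some $\epsilon_0>\epsilon$ satisfies $s(\epsilon_0)=\epsilon_0$. Apply Case 1 at radius $\epsilon_0$, and let $m_0=M-(\sqrt2-1)\epsilon_0$. Since $G(m_0)=\epsilon_0\bar\Phi(m_0)$, inequality (4.6) reads $V\ge q/(8e\,\bar\Phi(m_0))$. Moreover,
$$G(M)\ge G(m_0)-(\sqrt2-1)\,\epsilon_0\bar\Phi(m_0)=(2-\sqrt2)\,G(m_0).$$
The ratio $\bar\Phi/G$ is nondecreasing, so $q\ge(2-\sqrt2)\bar\Phi(m_0)$. Thus $V\ge(2-\sqrt2)/(8e)>1/66$.

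Finally, replace $S_k$ by $S_k+(\epsilon_0-\epsilon)B_2$. These convex sets satisfy the hypotheses of Lemma 4.3 at radius $\epsilon$, with the same $V$.

**Part (c).** For $p=\infty$ and $\rho=\epsilon$, choose $d$ with $2^{-d}<q$. Use the boxes $\{z:\xi_iz_i\ge\epsilon\text{ for all }i\}$, indexed by $\xi\in\{\pm1\}^d$. Their $\epsilon$-neighborhoods are the closed orthants, so $V=1$.

For $p<2$, let $u=d^{-1/2}(1,\dots,1)$ and $\beta=d^{1/2-1/p}$. Then $\|u\|_p=1/\beta$, and the dual norm of $u$ is $\beta$. Hence Euclidean projection onto a slab orthogonal to $u$ is an $\ell_p$ nearest-point map.

Divide the line into $n>1/q$ intervals of equal Gaussian measure, and move each finite endpoint inward by $\beta\epsilon$. For large $d$, this gives nonempty closed intervals $I_k$. The slabs $S_k=\{z:\langle u,z\rangle\in I_k\}$ are at $\ell_p$ distance at least $2\epsilon$ from each other, and $\gamma(S_k+\epsilon B_p)=1/n<q$. As $d\to\infty$, we have $\beta\to0$ and $V\ge\sum_k\gamma(S_k)\to1$. This completes the proof of Theorem 4.2. ∎

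### 4.3. Comparison with Margin-Based Mixing

The constant-weight mixture in [2] lets $h$ override every possible $g$ when its confidence margin is large. For a Lipschitz model, that margin is a lower bound on a multiple of the distance to the decision boundary. To give this principle exact information, define the *margin gate* by
$$\alpha(z)=1\iff d_p\big(z,\{h\ne h(z)\}\big)\ge\epsilon-\rho.$$
By the triangle inequality, its mixed classifier also satisfies $R_\rho(f)\le R_\epsilon(h)$.

**Proposition 4.4.** *Fix $2\le p\le\infty$ and $0<\rho\le\epsilon$. If $f$ in Definition 4.1 must be the mixed classifier of the margin gate, then the residual factor is $\exp(-(b(\epsilon-\rho)+o(1))M)$ as $q\to0$.*

*Proof.* Put $r=\epsilon-\rho$. For $r=0$, the upper bound follows from Lemma 3.2. For $r>0$, the trusted regions $H_k=\{h=k,\ \alpha=1\}$ are at distance at least $2r$ from each other, and $H_k\supseteq S_k$. Lemma 3.8, with radii $(r,0)$, gives $N_t\le K$ for every $t<br$. Also $N_t=0$ on $S_y$, since $t<2r$. Now apply (3.1).

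For the lower bound, let $Y=0$ and $X\sim\mathcal N(0,I_n)$, where $n=\lceil1/q\rceil$. Take $g\equiv0$ and $h(z)=\arg\max_{1\le k\le n}z_k$. Then $h$ is $q$-diffuse and $R_\epsilon(h)=1$. If $z_k>M+br$ and all other coordinates are at most $M$, then the gate trusts $h$. For $q\le\frac12$, the clean error is therefore at least
$$n\,\bar\Phi(M+br)\,(1-q)^{n-1}\ge\frac{\bar\Phi(M+br)}{4q}=e^{-(br+o(1))M}.\qquad∎$$

A point can be close to the decision boundary and still lie on the surface of a large ball that $h$ labels consistently. The opening gate distinguishes such points from those near a junction of many classes. The distance to the boundary does not.

## 5. Gates Computed from One Forward Pass

The cores of a general neural network may be hard to compute. For Lipschitz models, we can instead preserve the points covered by the usual margin certificate. Throughout this section, Assumption 3.3 holds, there are $c\ge2$ classes, and ties are broken by a fixed rule.

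First suppose that $h=\arg\max v$, where the logit map $v:\mathbb R^d\to\mathbb R^c$ is $L$-Lipschitz in the Euclidean norms. The standard certificate [19] at radius $\epsilon$ requires $v(x)\in C_y$, where
$$C_k=\{w:\ w_k-w_i>\sqrt2\,L\epsilon\text{ for all }i\ne k\}.$$

**Theorem 5.1.** *Let $p=2$, and set $\alpha(z)=1$ exactly when $d_2(v(z),C_{h(z)})\le L\epsilon$. The mixed classifier equals $y$ on $x+\epsilon B_2$ whenever $v(x)\in C_y$. For every $q\in(0,1)$,*
$$R_0(f)\le R_0(g)+E_q(h)+\lambda(q,\epsilon)\,\mathbb P[v(X)\notin C_Y].$$
*The gate can be evaluated from $v(z)$ in $O(c\log c)$ arithmetic operations.*

*Proof.* The pair $(v(X)/L,Y)$ satisfies Assumption 3.3. On $\mathbb R^c$, the class-$k$ core of the classifier $\arg\max$ lies between $C_k/L$ and its closure. Thus $\alpha$ is the opening gate of $\arg\max$, evaluated at $v(z)/L$.

The map $v/L$ sends $\epsilon$-balls into $\epsilon$-balls, so Lemma 3.2 gives the first claim. The bound on $O$ in Theorem 3.7 gives the second.

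Finally, the closure of $C_k$ is a union of boxes, and
$$d_2(w,C_k)^2=\min_{\tau\in\mathbb R}\Big[(\tau+\sqrt2L\epsilon-w_k)_+^2+\sum_{i\ne k}(w_i-\tau)_+^2\Big].$$
This convex piecewise quadratic function has at most $c$ breakpoints. It is minimized by sorting them and scanning once. ∎

Next consider the hypothesis of [2, Theorem 3.5], with a common Lipschitz constant. Let $h=\arg\max\pi$, where $\pi$ takes values in the probability simplex and each $\pi_k$ is $L$-Lipschitz in $\ell_p$. The certificate of $h$ alone requires
$$\pi_y(x)-\pi_i(x)>2L\epsilon\quad\text{for all }i\ne y. \tag{5.1}$$
In this setting, the probabilities themselves limit the overlap. The resulting gate has the form of Chow's rejection rule [10].

**Theorem 5.2.** *Let $2\le p\le\infty$, and set $\alpha(z)=1$ exactly when $\max_k\pi_k(z)>L\epsilon$. The mixed classifier equals $y$ on $x+\epsilon B_p$ whenever (5.1) holds. For every $q\in(0,1)$,*
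$$R_0(f)\le R_0(g)+E_q(h)+\frac{q}{L\int_0^\epsilon\bar\Phi(M-t)\,dt}\ \mathbb E[1-\pi_Y(X)].$$
*For fixed $L$ and $\epsilon$, the coefficient is asymptotic to $(M/L)\,e^{-\epsilon M+\epsilon^2/2}$ as $q\to0$.*

*Proof.* If (5.1) holds, then throughout $x+\epsilon B_p$ we have $h=y$ and $\pi_y>L\epsilon$. This proves the first claim.

Put $H_k=\{h=k,\ \pi_k>L\epsilon\}$. Since $\|\cdot\|_p\le\|\cdot\|_2$, we have $\pi_k(z)\ge L(\epsilon-d_2(z,H_k))_+$. Summing over $k\ne y$ gives
$$L\int_0^\epsilon N_t(z)\,dt\le1-\pi_y(z).$$
Integrate (3.1) over $t\in[0,\epsilon]$, add the heavy classes and average. The asymptotic formula follows from the Gaussian tail estimate. ∎

Theorem 5.2 includes $\ell_\infty$ attacks. It does not conflict with Theorem 4.2(c), because it assumes Lipschitz probabilities and promises robustness only at points satisfying (5.1).

## 6. Conclusions

For isoperimetric data and a robust model with diffuse errors, we have determined how far mixing can improve clean accuracy in the worst case. For $\ell_p$ attacks with $2\le p<\infty$, the opening gate recovers the accuracy of the standard model as $q\to0$, with no loss of robustness. No classifier achieves a better exponent. For $\ell_\infty$ attacks, a guaranteed gain requires a smaller radius or further structure, and without that structure the margin gate already has the optimal exponent.

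For $\ell_2$ attacks with $\rho=\epsilon$, our bounds leave the leading constant between $1/e$ and $1/\sqrt2$, as a multiple of $\epsilon Me^{-\kappa M+\kappa^2/2}$. Its exact value remains open, as does the practical benefit of the gates in Section 5.

## Appendix A. Proof of the $\ell_p$ Packing Lemma

For $p=2$, Lemma 3.8 follows from Lemma 3.6, because $\rho+t<\sqrt2\,\epsilon$. Assume from now on that $p>2$. We use two known facts.

The first is the sunflower lemma [11]. For any $s$ and $m$, every sufficiently long list of sets of size at most $s$ contains $m$ sets whose pairwise intersections are all equal. The required length depends only on $s$ and $m$. Repetitions are allowed, since $m$ copies of one set have this property.

The second is a standard inequality for $2\le p<\infty$; see [20]:
$$\frac1{n^2}\sum_{j,k}\|v_j-v_k\|_p^p\le\frac{2^{p-1}}n\sum_k\|v_k\|_p^p. \tag{A.1}$$
To verify it, consider one coordinate. With uniform probability measures on the indices, the map $(v_k)\mapsto(v_j-v_k)$ has norm at most $\sqrt2$ on $L^2$ and at most $2$ on $L^\infty$. By Riesz–Thorin interpolation, its norm on $L^p$ is at most $2^{1-1/p}$.

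### A.1. Extracting a Structured Subfamily

Suppose that there are arbitrarily large families, in varying dimensions, of points
$$x_k=a_k+w_k,\qquad\|a_k\|_p\le\rho,\qquad\|w_k\|_2\le t,$$
with pairwise $\ell_p$ distances at least $2\epsilon$. Fix $\eta>0$ and $n\ge2$. The sets $T_k=\{i:|w_{k,i}|>\eta\}$ have size at most $t^2/\eta^2$.

By the sunflower lemma, we can pass to an arbitrarily large subfamily in which $T_j\cap T_k=C$ for all $j\ne k$. The restrictions $x_k|_C$ lie in a cube of side $2(\rho+t)$ and dimension at most $t^2/\eta^2$. By the pigeonhole principle, we can select $n$ points with
$$\|(x_j-x_k)|_C\|_p\le\eta\quad\text{for all }j,k.$$

If $p=\infty$, each coordinate outside $C$ belongs to at most one of $T_j$ and $T_k$. Hence $\|x_j-x_k\|_\infty\le2\rho+t+\eta$. This is less than $2\epsilon$ for small $\eta$, a contradiction.

### A.2. Averaging the Distances for Finite $p$

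The sets $D_k=T_k\setminus C$ are disjoint. Put
$$u_k=x_k|_{D_k},\qquad v_k=a_k|_{T_k^c},\qquad s_k=\|a_k|_{D_k}\|_p\in[0,\rho].$$
Then $x_k=x_k|_C+u_k+v_k+w_k|_{T_k^c}$, with
$$\|u_k\|_p\le s_k+t,\qquad\|v_k\|_p^p\le\rho^p-s_k^p,\qquad\|w_k|_{T_k^c}\|_p\le\eta':=(\eta^{p-2}t^2)^{1/p}.$$

For $j\ne k$, the restriction of $v_j-v_k$ to $D_j\cup D_k$ is $r_{jk}=a_j|_{D_k}-a_k|_{D_j}$. The vectors $u_j$, $u_k$ and $v_j-v_k-r_{jk}$ have disjoint supports. Therefore
$$2\epsilon\le\eta+2\eta'+\|r_{jk}\|_p+\big(\|u_j\|_p^p+\|u_k\|_p^p+\|v_j-v_k\|_p^p\big)^{1/p}.$$

Average over ordered pairs $j\ne k$. Since the $D_k$ are disjoint, the average of $\|r_{jk}\|_p^p$ is at most $2\rho^p/(n-1)$. Jensen's inequality and (A.1) give
$$2\epsilon\le\eta+2\eta'+\Big(\frac{2\rho^p}{n-1}\Big)^{1/p}+\Big(\frac n{n-1}\max_{0\le s\le\rho}F_t(s)\Big)^{1/p},$$
where
$$F_t(s)=2(s+t)^p+2^{p-1}(\rho^p-s^p).$$
Letting $n\to\infty$ and $\eta\to0$ yields $\max_{[0,\rho]}F_t\ge(2\epsilon)^p$.

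Now put $\kappa=b\epsilon-\rho$. For $0\le s\le\rho$, we have $s+\kappa\ge bs$. Also $2b^{p-1}=2^{p-1+1/p}>2^{p-1}$. Hence
$$F_\kappa'(s)=p\big(2(s+\kappa)^{p-1}-2^{p-1}s^{p-1}\big)\ge0,$$
and so $F_\kappa(s)\le F_\kappa(\rho)=2(b\epsilon)^p=(2\epsilon)^p$.

Since $t<\kappa$, we have $F_t<F_\kappa$ on the compact interval $[0,\rho]$. Thus $\max_{[0,\rho]}F_t<(2\epsilon)^p$, a contradiction. This proves Lemma 3.8. ∎
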